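# An elementary proof of the optimal convergence rates of regression splines with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi, Wang and Zhang showed that a least squares spline, fitted to right-censored responses transformed with Kaplan–Meier weights, attains Stone's optimal rates of global convergence. They assume a Hölder smooth regression function, a design density bounded above and below, independent censoring, and continuous response and censoring distributions satisfying certain tail conditions. This paper gives a short proof under the same assumptions which uses no limit theory for the Kaplan–Meier estimator. Its main step, obtained by completing a square, is a finite-sample bound on the total squared error caused by estimating the censoring distribution. The proof also shows that one tail condition can be dropped when the censoring time exceeds the upper endpoint of the response with positive probability.

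**Keywords:** nonparametric regression, censored data, regression spline, Kaplan–Meier weights, optimal rates of convergence.

Let a response $Y$ and a covariate $X\in[0,1]^J$ be related by

$$Y=h(X)+\varepsilon, \tag{1}$$

where $h$ is unknown and $\varepsilon$ is independent of $X$, with mean zero and finite variance. Let $C$ be a censoring time independent of $(X,Y)$, and let $F$ and $G$ be the distribution functions of $Y$ and $C$. From $n$ independent copies $(X_i,Y_i,C_i)$ we see only $X_i$ and

$$z_i=\min\{Y_i,C_i\},\qquad \delta_i=I(Y_i\le C_i).$$

For complete data, the best rates at which $h$ can be estimated were determined by Stone [1]. Shi, Wang and Zhang [2] proved that these rates are still attained under censoring. Their estimate is a regression spline fitted to the synthetic responses of Koul, Susarla and Van Ryzin [3], with $G$ replaced by the Kaplan–Meier estimator $\hat G$ [4]. The difficulty is that $1/(1-\hat G)$ must be controlled up to the largest observation, where few subjects remain at risk. For this, ref. [2] invokes limit theory for $\hat G$ on the whole line [5, 6] and a theorem of Zhou [7]. It also quotes an eigenvalue bound for the spline design and an approximation lemma.

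Related estimates have been studied since. Brunel and Comte [8] obtained risk bounds for adaptive least squares estimates. Lopez [9] used an asymptotic comparison of estimated and true weights in single-index models. Ausset, Clémençon and Portier [10] analysed leave-one-out weights on regions where the survival functions stay away from zero. The earlier work closest to our main step is that of Mauro [11] and Yang [12]. Mauro proved a first moment inequality for Kaplan–Meier integrals. Yang wrote $(1-G)/(1-\hat G)$ as a bounded process times a martingale, and bounded its mean square.

In this paper we bound the mean square distance of that ratio from 1 directly. We fix one uncensored observation and multiply the squared distance by $N/(N+2)$, where $N$ is the number at risk. With this factor, the drift per unit of censoring hazard is $2/(N+2)$ minus a square, and this one identity replaces all the results quoted from refs. [5—7]. We have not met this device in the literature. The remaining ingredients are standard and are credited where they appear. No eigenvalue bound is needed, and the approximation lemma is proved from basic properties of B-splines. The separate result of ref. [2] on knot selection by AIC is not considered here.

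## 1 Main results

Write $\bar F=1-F$, $\bar G=1-G$ and $\tau=\inf\{t:\bar F(t)\bar G(t)=0\}\le\infty$. Let

$$N(t)=\sum_{i=1}^n I(z_i\ge t),\qquad 1-\hat G(t)=\prod_{i:\ \delta_i=0,\ z_i\le t}\Bigl(1-\frac1{N(z_i)}\Bigr).$$

The synthetic responses are

$$Z_{iG}=\frac{\delta_i z_i}{\bar G(z_i)},\qquad Z_{i\hat G}=\frac{\delta_i z_i}{1-\hat G(z_i)},$$

both being zero when $\delta_i=0$.

Fix an integer $m\ge0$. For each $j\le J$ take knots $0=t_{j0}<\cdots<t_{jk_{jn}}=1$, which may depend on $X_1,\dots,X_n$. As in ref. [2], we require that for some constant $\alpha_0$,

$$\max_i\,(t_{ji}-t_{j,i-1})\le\alpha_0\min_i\,(t_{ji}-t_{j,i-1}). \tag{2}$$

Let $S_n$ be the span of the tensor products of the B-splines of degree $m$ on these knots. Its dimension is $d_n=\prod_j(k_{jn}+m)$. The estimate $\hat h$ is any minimizer over $g\in S_n$ of

$$\sum_{i=1}^n\bigl(Z_{i\hat G}-g(X_i)\bigr)^2 .$$

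For a multi-index $u$, let $[u]=\sum_j u_j$ and let $D^u$ be the corresponding partial derivative. Let $0<\gamma\le1$ and $r=m+\gamma>J/2$. The class $\mathscr H_r$ consists of the functions on $[0,1]^J$ whose derivatives of order $m$ are Hölder continuous with exponent $\gamma$. We write $a_n\sim b_n$ if $a_n/b_n$ stays between two positive constants. The assumptions are those of ref. [2].

**A1.** $X$ has a density $f$ with $0<b_1\le f\le b_2<\infty$ on $[0,1]^J$.

**A2.** $h\in\mathscr H_r$.

**A3.** $F$ and $G$ are continuous, and $\int_{-\infty}^\tau dG/\bar F<\infty$. If $G(\tau)=1$, then $\sup_x E[Y^2/\bar G(Y)^3\mid X=x]<\infty$. If $G(\tau)<1$, then $EY^2<\infty$.

**Theorem 1.** Let A1—A3 hold and let $k_{jn}\sim n^{1/(2r+J)}$. Then

$$U_n:=\frac1n\sum_{i=1}^n\bigl(\hat h(X_i)-h(X_i)\bigr)^2=O_P\bigl(n^{-2r/(2r+J)}\bigr).$$

Moreover, $EU_n=O(n^{-2r/(2r+J)})$.

The first assertion is the main theorem of ref. [2]. The rates for integrated errors follow from it.

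**Theorem 2.** With the hypotheses of Theorem 1, for $0\le[u]\le m$,

$$\int_{[0,1]^J}(D^u\hat h-D^uh)^2f\,dx=O_P\bigl(n^{-2(r-[u])/(2r+J)}\bigr).$$

Theorem 2 of ref. [2] is printed without the factor 2 in the numerator of the exponent, so it is implied by this statement.

**Corollary.** If $G(\tau)<1$, Theorems 1 and 2 remain true when the condition $\int_{-\infty}^\tau dG/\bar F<\infty$ is deleted from A3.

An example is a bounded lifetime with bounded density under exponential censoring. There $\bar F(s)=O(\tau-s)$ as $s\uparrow\tau$, so the integral diverges.

## 2 Proof of Theorem 1

Throughout, $c$ denotes a constant independent of $n$ whose value may change. Put $k=n^{1/(2r+J)}$ and let $\Delta$ be the largest knot spacing. By (2), $\Delta\le c/k$.

If $G(\tau)<1$, then $\tau<\infty$ and $F(\tau)=1$, so $\bar G(Y)\ge\bar G(\tau)>0$ almost surely. Also, $E(Y^2\mid X=x)=h(x)^2+E\varepsilon^2$ is bounded. Thus in both cases of A3, $E[Y^2/\bar G(Y)^3\mid X=x]$ is bounded, and $\bar G(Y)>0$ and $Y<\tau$ almost surely. Define

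$$\Gamma(t)=\int_{-\infty}^t\frac{dG}{\bar F\,\bar G^2},\qquad K=E\,\frac{Y^2\,\Gamma(Y)}{\bar G(Y)},\qquad v=\sup_xE\Bigl[\frac{Y^2}{\bar G(Y)}\Bigm|X=x\Bigr].$$

Then $v<\infty$. Since $\Gamma(t)\le\bar G(t)^{-2}\int_{-\infty}^\tau dG/\bar F$ for $t<\tau$, also $K<\infty$.

Since $P(\delta_i=1\mid X_i,Y_i)=\bar G(Y_i)$, the errors $e_i=Z_{iG}-h(X_i)$ satisfy

$$E(e_i\mid X_i)=0,\qquad E(e_i^2\mid X_i)\le v. \tag{3}$$

We begin with the usual projection argument, as does ref. [2]. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto $\{(g(X_i))_{i\le n}:g\in S_n\}$. Let $Z_{\hat G},Z_G,e,\mathbf h$ be the vectors with entries $Z_{i\hat G},Z_{iG},e_i,h(X_i)$. The vector of fitted values is $HZ_{\hat G}$, whatever the rank of the design. Hence

$$\begin{aligned}nU_n&=\|H(Z_{\hat G}-Z_G)+He\|^2+\|(I-H)\mathbf h\|^2\\&\le2\|Z_{\hat G}-Z_G\|^2+2e'He+n\inf_{g\in S_n}\|g-h\|_\infty^2.\end{aligned} \tag{4}$$

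Given the covariates, $H$ is fixed and the $e_i$ are independent. So (3) gives $E(e'He)\le v\,E\operatorname{tr}H\le vd_n$. The other two terms are bounded by the following lemmas.

**Lemma 1.** Under A2, there is $g\in S_n$ with $\|g-h\|_\infty\le c\Delta^r$.

**Lemma 2.** Let $Y$ and $C$ be independent, let $F$ and $G$ be continuous, and let $\bar G(Y)>0$ almost surely. Then for every $n$,

$$E\|Z_{\hat G}-Z_G\|^2\le6K.$$

Substituting in (4), we obtain

$$EU_n\le\frac{12K}{n}+\frac{2vd_n}{n}+ck^{-2r}.$$

As $d_n/n\sim k^J/n=k^{-2r}$, this is Theorem 1. It remains to prove the lemmas.

*Proof of Lemma 1.* We use a quasi-interpolant in the manner of de Boor and Fix [13]. In one variable, with the end knots repeated, the B-splines $\pi_i$ form a basis of the spline space, are nonnegative, sum to one, and vanish outside $[t_i,t_{i+m+1}]$. They satisfy Marsden's identity (see ref. [14], Chapter IX, for these facts):

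$$(y-a+w)^m=\sum_i\pi_i(y)\prod_{l=1}^m(t_{i+l}-a+w).$$

Comparing powers of $w$ shows that, for $q\le m$, the coefficient of $\pi_i$ in $(y-a)^q$ is an average of products of $q$ of the numbers $t_{i+l}-a$. Let $B_\nu$ be the tensor product B-splines, and write $p=\sum_\nu\beta_\nu(p)B_\nu$ for polynomials $p$ of degree at most $m$. The functionals $\beta_\nu$ are linear, and

$$\bigl|\beta_\nu\bigl((\cdot-x)^u\bigr)\bigr|\le c\Delta^{[u]}\qquad\text{if } B_\nu(x)\ne0,\ [u]\le m. \tag{5}$$

Let $T_a$ be the Taylor polynomial of $h$ of degree $m$ at $a$. By A2,

$$|D^uT_a(x)-D^uh(x)|\le c|x-a|^{r-[u]},\qquad[u]\le m. \tag{6}$$

Choose $a_\nu$ in the support of $B_\nu$ and set $g=\sum_\nu\beta_\nu(T_{a_\nu})B_\nu$. We have $h(x)=T_x(x)=\sum_\nu\beta_\nu(T_x)B_\nu(x)$. Expanding $T_{a_\nu}-T_x$ about $x$ therefore gives

$$g(x)-h(x)=\sum_\nu B_\nu(x)\sum_{[u]\le m}\frac{D^uT_{a_\nu}(x)-D^uh(x)}{u!}\,\beta_\nu\bigl((\cdot-x)^u\bigr).$$

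By (5) and (6), this is at most $c\Delta^r$ in absolute value. ∎

*Proof of Lemma 2.* Almost surely the $z_i$ are distinct and smaller than $\tau$. Condition on $\delta_1=1$ and $z_1=t<\tau$, and write $E_t$ for the conditional expectation. The other $n-1$ pairs $(Y_j,C_j)$ remain independent with their original law. For $s\le t$ we have $N(s)\ge1$. Put

$$\xi(s)=\frac{\bar G(s)}{1-\hat G(s-)}-1,\qquad V(s)=\frac{N(s)}{N(s)+2}\,\xi(s)^2,\qquad\Lambda(s)=-\log\bar G(s).$$

These functions are left-continuous, and $V(-\infty)=0$. They are bounded on $(-\infty,t]$, because $\bar G(t)>0$ and $1-\hat G(s-)\ge\prod_{l=2}^n(1-1/l)=1/n$.

Before time $t$, the function $V$ changes in three ways.

(i) Between observations, $N$ is constant and $d\xi=-(1+\xi)\,d\Lambda$.

(ii) At an uncensored observation, $N$ drops by one and $\xi$ is unchanged, so $V$ does not increase.

(iii) At a censored observation, $N\ge2$, and $(N,\xi)$ becomes $\bigl(N-1,\ (N\xi+1)/(N-1)\bigr)$. So $V$ jumps by

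$$\phi=\frac{(N\xi+1)^2}{(N-1)(N+1)}-\frac{N\xi^2}{N+2}.$$

Define $\phi(s)$ by this formula whenever $N(s)\ge2$, and put $\phi(s)=0$ when $N(s)=1$. Adding up the changes,

$$V(t)\le\sum_{j=2}^n\phi(C_j)\,I\bigl(C_j<\min\{Y_j,t\}\bigr)-\int_{-\infty}^t\frac{2N\xi(1+\xi)}{N+2}\,d\Lambda. \tag{7}$$

The mean of the sum is given by the familiar compensator formula of survival analysis [15], which here is just Fubini's theorem. Indeed, let $\phi_j$ be $\phi$ computed with $z_j$ replaced by $+\infty$. Then $\phi_j$ is independent of $(Y_j,C_j)$, and $\phi_j(s)=\phi(s)$ on the event $\{z_j\ge s\}$, which has probability $\bar F(s)\bar G(s)$. Since $dG=\bar G\,d\Lambda$, the $j$th summand has mean

$$\int_{-\infty}^tE_t[\phi_j(s)]\,\bar F(s)\,dG(s)=\int_{-\infty}^tE_t\bigl[\phi(s)I(z_j\ge s)\bigr]\,d\Lambda(s).$$

The sum in (7) therefore has mean $\int_{-\infty}^tE_t[(N-1)\phi]\,d\Lambda$.

Now we complete the square. For all $N\ge1$ and all real $\xi$,

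$$\begin{aligned}(N-1)\phi-\frac{2N\xi(1+\xi)}{N+2}&\le\frac{(N\xi+1)^2}{N+1}-\frac{N\{(N+1)\xi^2+2\xi\}}{N+2}\\&=\frac2{N+2}-\frac{N(\xi-1)^2}{(N+1)(N+2)}\ \le\ \frac2N,\end{aligned} \tag{8}$$

where the first step is an equality unless $N=1$.

The variable $N(s)-1$ is binomial with parameters $n-1$ and $q=\bar F(s)\bar G(s)$. Hence $E_t[1/N(s)]=\{1-(1-q)^n\}/(nq)\le1/(nq)$. Since $\xi^2\le3V$, (7) and (8) give

$$E_t\,\xi(t)^2\le3\int_{-\infty}^t\frac{2\,d\Lambda}{n\bar F\bar G}=\frac{6\,\Gamma(t)}n .$$

Finally, $\hat G$ does not jump at an uncensored observation, so $Z_{1\hat G}-Z_{1G}=Z_{1G}\,\xi(z_1)$ when $\delta_1=1$. The difference is zero when $\delta_1=0$. By symmetry,

$$E\|Z_{\hat G}-Z_G\|^2=nE(Z_{1\hat G}-Z_{1G})^2\le6E\bigl[Z_{1G}^2\,\Gamma(z_1)\bigr]=6K.\qquad∎$$

## 3 Proof of Theorem 2 and the Corollary

For Theorem 2 we compare empirical and integral norms cell by cell, a standard technique for piecewise polynomials (cf. ref. [16]). The knots divide $[0,1]^J$, apart from boundaries, into $O(k^J)$ open cells $R$ whose sides are of exact order $1/k$. Let $p$ be a polynomial of degree at most $m$ in each variable. Such polynomials form a space of fixed finite dimension, so rescaling $R$ to the unit cube gives, for all $u$,

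$$\sup_R|D^up|\le ck^{[u]}\sup_R|p|. \tag{9}$$

Apply (9) with $[u]=1$ near a point of the closure of $R$ where $|p|$ is largest. It shows that $|p|\ge\frac12\sup_R|p|$ on some open cube of side $\eta/k$ in $R$, where $\eta>0$ does not depend on $n$, $R$ or $p$.

Divide $[0,1]^J$ into a nonrandom grid of open cubes of side $1/\lceil2k/\eta\rceil$. Every cube of side $\eta/k$ in $[0,1]^J$ contains a grid cube. Let $\Omega_n$ be the event that each grid cube contains at least half its expected number of the $X_i$. There are $O(k^J)$ grid cubes, and by A1 each expected number is of order $n/k^J$. Chebyshev's inequality gives $P(\Omega_n^c)\le ck^{2J}/n$, which tends to zero because $r>J/2$. On $\Omega_n$, for all $R$ and $p$,

$$k^{-J}\sup_Rp^2\le\frac cn\sum_{i:\,X_i\in R}p(X_i)^2. \tag{10}$$

Choose a point $a_R$ in each cell, and let $p_R$ be the polynomial equal to $\hat h-T_{a_R}$ on $R$. We use A1, (6) and (9), and then (10) and (6). On $\Omega_n$ they give

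$$\int(D^u\hat h-D^uh)^2f\,dx\le ck^{2[u]}\sum_Rk^{-J}\Bigl(\sup_Rp_R^2+k^{-2r}\Bigr)\le ck^{2[u]}\bigl(U_n+k^{-2r}\bigr).$$

Theorem 2 now follows from Theorem 1. ∎

For the Corollary, note that the deleted condition was used only to show that $K<\infty$. If $G(\tau)<1$, then $Y\le\tau<\infty$, so $Y^2\le\tau^2+(\min\{Y,0\})^2$. The last term is nonincreasing in $Y$, so conditioning on $Y>s$ cannot increase its mean. By Fubini's theorem,

$$K\le\frac1{\bar G(\tau)^3}\int_{-\infty}^\tau E(Y^2\mid Y>s)\,dG(s)\le\frac{\tau^2+EY^2}{\bar G(\tau)^3}<\infty.\qquad∎$$

We close with two remarks on the conventions of ref. [2].

**Remark 1.** The $O_P$ conclusions need (2) only on events whose probability tends to one, since (4) holds for any knots and $\Omega_n$ may be intersected with those events. For the sample quantile knots used in ref. [2], this is automatic under A1. The marginal empirical distribution functions have uniform error $O_P(n^{-1/2})=o_P(1/k)$. Each knot interval therefore has marginal probability $(1+o_P(1))/k_{jn}$, uniformly over the intervals, and one may take $\alpha_0=2b_2/b_1$.

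**Remark 2.** Ref. [2] states that $Y$ and $C$ are independent and uses the identity $E(Z_{iG}\mid X_i)=h(X_i)$. We obtained this identity from the usual assumption that $C$ is independent of $(X,Y)$. The $O_P$ conclusions also hold if one assumes only the independence of $Y$ and $C$ together with the identity. The only step affected is the bound on $e'He$. Applying (10) to a spline whose values form the $i$th column of $H$ gives $H_{ii}^2\le(ck^J/n)H_{ii}$ on $\Omega_n$. Hence $E[I(\Omega_n)\,e'He]\le ck^JEe_1^2\le ck^JE[Y^2/\bar G(Y)]$, which suffices in (4).

## References

1. Stone, C. J., Optimal global rates of convergence for nonparametric regression, Ann. Statist., 1982, 10: 1040.
2. Shi, P. D., Wang, H. Y., Zhang, L. H., Asymptotic theory of nonparametric regression estimates with censored data, Science in China, Ser. A, 2000, 43: 574.
3. Koul, H., Susarla, V., Van Ryzin, J., Regression analysis with randomly right-censored data, Ann. Statist., 1981, 9: 1276.
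4. Kaplan, E. L., Meier, P., Nonparametric estimation from incomplete observations, J. Amer. Statist. Assoc., 1958, 53: 457.
5. Gill, R. D., Large sample behaviour of the product-limit estimator on the whole line, Ann. Statist., 1983, 11: 49.
6. Gu, M. G., Lai, T. L., Functional laws of the iterated logarithm for the product-limit estimator of a distribution function under random censorship or truncation, Ann. Probab., 1990, 18: 160.
7. Zhou, M., Some properties of the Kaplan–Meier estimator for independent nonidentically distributed random variables, Ann. Statist., 1991, 19: 2266.
8. Brunel, E., Comte, F., Adaptive nonparametric regression estimation in presence of right censoring, Math. Methods Statist., 2006, 15: 233.
9. Lopez, O., Single-index regression models with right-censored responses, arXiv:0803.1112, 2008.
10. Ausset, G., Clémençon, S., Portier, F., Empirical risk minimization under random censorship, J. Mach. Learn. Res., 2022, 23: 1.
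11. Mauro, D., A combinatoric approach to the Kaplan–Meier estimator, Ann. Statist., 1985, 13: 142.
12. Yang, S., Some inequalities about the Kaplan–Meier estimator, Ann. Statist., 1992, 20: 535.
13. de Boor, C., Fix, G. J., Spline approximation by quasiinterpolants, J. Approx. Theory, 1973, 8: 19.
14. de Boor, C., A Practical Guide to Splines, revised ed., New York: Springer, 2001.
15. Aalen, O., Nonparametric inference for a family of counting processes, Ann. Statist., 1978, 6: 701.
16. Stone, C. J., Additive regression and other nonparametric models, Ann. Statist., 1985, 13: 689.
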